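# On causal filters that approximate a non-causal gain with the least delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal linear time-invariant filters in continuous time are compared with non-causal smoothing filters. For a class of regular decreasing gains that violate the Paley–Wiener condition, the paper finds the least $L_2$ error in the gain of a causal filter whose delay (energy centroid) is at most $T$. The answer is exact up to a factor $1+o(1)$ as $T\to\infty$ and is attained by explicit filters. For the gain $e^{-\mu|\omega|}$, the error is doubly exponentially small in $T$, and impulse responses with asymptotically least delay converge, up to shift and sign, to a Landau density. For the gains $e^{-\mu|\omega|^\alpha}$ with $\alpha\ge1$, non-negative impulse responses attain the same asymptotic error if and only if $\alpha\le2$.

## 1 Introduction

This paper concerns the delay that a causal filter needs in order to imitate a non-causal one. By the Paley–Wiener theorem [14], no causal filter has the gain $e^{-\mu|\omega|}$. Dokuchaev [5] showed that this gain is a limit in $L_2$ of the gains of the causal filters $e^{-a(s+b)^q}$, $q<1$. He observed that their impulse responses look like delayed pulses and that the approximating sequence loses the approximation of the identity. This raises two questions: how much of the delay is unavoidable, and what does the pulse look like when none is wasted?

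Almira and Romero [1] computed the distance from an ideal band-pass filter to the filters realizable with a given delay. There the phase is prescribed, and truncation of the kernel is optimal. If instead a realizable gain is prescribed exactly, the minimum-phase filter [3] is the fastest. Su and Wu [17] apply this fact after adding a small constant to the gain, and they measure delay as we do. Causal substitutes for the Gaussian and their delays are studied in [13], and discrete time versions of [5] in [6]. Logarithmic dispersion and stable pulse shapes are familiar from the theory of absorbing media [10, 11]. To our knowledge, the best error at a given delay, taken over all causal filters, has not been determined.

We determine it asymptotically for the gains described in Section 2. The optimal filters copy the reference gain up to a certain frequency and then roll off like a first-order filter. For $e^{-\mu|\omega|}$, error $\varepsilon$ requires a delay of only $(2\mu/\pi+o(1))\log\log(1/\varepsilon)$. We also show that the optimal pulse is asymptotically unique and find when it has a limit. For the gains $e^{-\mu|\omega|^\alpha}$ with $1\le\alpha\le2$, including the Gaussian, we prove that it can be taken non-negative.

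## 2 Problem setting

Let $h\in L_2(\mathbf R)$ be a real nonzero impulse response, with frequency response
$$H(i\omega)=(\mathcal Fh)(i\omega)=\int_{-\infty}^\infty e^{-i\omega t}h(t)\,dt .$$
It is *causal* if $h(t)=0$ for $t<0$. Equivalently, $H$ belongs to the Hardy space $\mathcal H^2$ of $\mathbf C^+=\{\operatorname{Re}s>0\}$. We write $\|\cdot\|$ for the $L_2$ norm.

Consider a reference gain $M(\omega)=e^{-\psi(\omega)}$. We call it *admissible* if $\psi$ is even, $\psi(0)=0$, $\psi$ is non-decreasing and $C^1$ on $[0,\infty)$, $\psi$ is $C^2$ for large arguments, and, for some $N$,
$$w^{-1/2}\le\psi'(w)\le w^N,\quad |\psi''(w)|\le w^N\ \text{ for large }w,\qquad \int_0^\infty\frac{\psi(w)}{1+w^2}\,dw=\infty. \tag{1}$$
The last condition implies that $M$ is not the gain of a causal filter. The main examples are $\psi(\omega)=\mu|\omega|^\alpha$ with $\mu>0$, $\alpha\ge1$.

The *error* and the *delay* of a causal $h$ are
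$$\varepsilon(h)=\bigl\||H(i\cdot)|-M\bigr\|,\qquad \tau(h)=\|h\|^{-2}\int_0^\infty t\,h(t)^2dt .$$
The error is the one used in [5]. The delay is the group delay averaged over the energy spectrum. Put
$$E(T)=\inf\{\varepsilon(h):\ h\text{ causal},\ \tau(h)\le T\},$$
and let $E_+(T)$ be the same infimum over $h\ge0$. Non-negative responses are those with a monotone step response.

We seek a family of causal filters with the following properties.

- **(A)** No causal filter with the same delay is appreciably more accurate.
- **(B)** No equally accurate causal filter delivers its energy appreciably earlier.
- **(C)** Every equally accurate causal filter with nearly the same delay has nearly the same shape.
- **(D)** The impulse responses can be made non-negative without loss.

More precisely, let $\{h_\Omega\}$ be the family, and write $\varepsilon_\Omega=\varepsilon(h_\Omega)$, $\tau_\Omega=\tau(h_\Omega)$. We require that $\varepsilon_\Omega\to0$ and that the following hold as $\Omega\to\infty$.

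- **(a)** *Least error:* $\varepsilon_\Omega/E(\tau_\Omega)\to1$.
- **(b)** *Earliest arrival of energy:* uniformly over $t>0$ and causal $h$ with $\varepsilon(h)\le\varepsilon_\Omega$,
$$\int_0^th^2\le\int_0^th_\Omega^2+o(1).$$
- **(c)** *Uniqueness of shape:* for some $C$, uniformly over the same $h$,
$$\min_\pm\|h\pm h_\Omega\|^2\le C\,(\tau(h)-\tau_\Omega)+o(1).$$
- **(d)** *Non-negativity:* $\|\min(h_\Omega,0)\|=o(\varepsilon_\Omega)$, and (a) holds for the family $\max(h_\Omega,0)$.

Condition (b) does not involve $\tau$, so it shows that the choice of the family is not tied to this measure of delay.

## 3 A family of filters with asymptotically least delay

Let $M$ be admissible. For large $\Omega$, define
$$H_\Omega=e^{K},\qquad K(s)=-\frac2\pi\int_0^\infty p(w)\arctan\frac sw\,dw,\qquad p(w)=\begin{cases}\psi'(w),&w<\Omega,\\ 1/w,&w\ge\Omega.\end{cases} \tag{2}$$
This is Bode's formula [3] for the outer (minimum-phase) function with gain
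$$G(\omega)=M(\omega)\quad(|\omega|\le\Omega),\qquad G(\omega)=\Omega M(\Omega)/|\omega|\quad(|\omega|>\Omega).$$
Since $G\in L_2$, the function $h_\Omega=\mathcal F^{-1}H_\Omega$ is a real causal response. Let
$$m=\|M\|^2,\qquad \kappa(w)=\frac2{\pi m}\,\mathrm{p.v.}\!\int_{-\infty}^\infty\frac{M(\omega)^2}{w-\omega}\,d\omega,\qquad D(\Omega)=\int_0^\Omega\psi'(w)\kappa(w)\,dw .$$
The function $M^2$ and its derivative decay faster than any power, so $\kappa(w)\sim2/(\pi w)$. By (1), $D$ eventually increases to infinity. For large $T$, define $\Omega_T$ by $D(\Omega_T)=T$.

**Theorem 1.** *For every admissible $M$, the family (2) satisfies Conditions (a)–(c), and*
$$E(T)\sim e\,\sqrt{2\Omega_T}\;M(\Omega_T)\qquad\text{as }T\to\infty. \tag{3}$$

Below, $c$ and $C$ are positive constants that depend only on $M$ and may change from line to line. A quantity is *negligible* if it is $O(\Omega^{-n})$ for every $n$. We use Smirnov's theorem [7]: if the quotient of an $\mathcal H^2$ function by an outer function has boundary values in $L_2$, it is in $\mathcal H^2$; if they are bounded by 1, it is bounded by 1 in $\mathbf C^+$.

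*Proof of Theorem 1.* Put $\sigma=M(\Omega)$, $u=G^2$, $v=u-M^2$, and $\varphi(\omega)=\operatorname{Im}K(i\omega)$.

**Step 1: error and delay of $h_\Omega$.** By (1), for each $n$ the function $w^nM(w)$ decreases on a half-line $[w_n,\infty)$. Thus $\sigma$ is negligible and, for large $\Omega$,
$$M(\omega)\ge\sigma(\Omega/|\omega|)^n\ \ (w_n\le|\omega|\le\Omega),\qquad M(\omega)\le\sigma(\Omega/|\omega|)^n\ \ (|\omega|\ge\Omega). \tag{4}$$
It follows that $M\le G\le C/(1+|\omega|)$, that $\varepsilon_\Omega^2\sim2\Omega\sigma^2$, and that
$$\|v\|_{L_1}+\|v\|+\|v'\|\le\Omega^C\sigma^2,\qquad |v''(\omega)|\le\Omega^C\sigma^2\omega^{-4}\ \ (|\omega|>\Omega). \tag{5}$$

Differentiating (2), we get
$$-K'(s)=\frac2\pi\int_0^\infty\frac{p(w)\,w}{w^2+s^2}\,dw=\int_0^\infty e^{-st}k(t)\,dt,\qquad k(t)=\frac2\pi\int_0^\infty p(w)\sin wt\,dw. \tag{6}$$
Hence $K'\in\mathcal H^2$, with norm at most $C\|p\|\le\Omega^C$. With $p$ extended as an odd function,
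$$-\varphi'(\omega)=\frac1\pi\,\mathrm{p.v.}\!\int_{-\infty}^\infty\frac{p(w)}{w-\omega}\,dw .$$
Plancherel's theorem gives $\tau_\Omega\|G\|^2=-\int u\varphi'$. By (5), replacing $u$ by $M^2$ causes a negligible change. Since the Hilbert transform is skew-adjoint, $-\int M^2\varphi'=m\int_0^\infty p\kappa$. Therefore
$$\varepsilon_\Omega\sim\sqrt{2\Omega}\,\sigma,\qquad \tau_\Omega=D(\Omega)+\frac{2+o(1)}{\pi\Omega}. \tag{7}$$

**Step 2: an inequality for every causal filter.** Define $\Lambda$ by $\Lambda\mathcal Fx=\mathcal F(|t|x)$. For $f,g$ in the Sobolev space $W^{1,2}(\mathbf R)$, we have $\|\Lambda f\|=\|f'\|$ and
$$\Lambda f(\omega)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{f(\omega)-f(\eta)}{(\omega-\eta)^2}d\eta,\qquad \int\bar f\,\Lambda g=\frac1{2\pi}\iint\frac{\overline{(f(\omega)-f(\eta))}\,(g(\omega)-g(\eta))}{(\omega-\eta)^2}\,d\omega\,d\eta . \tag{8}$$
If $f$ is $C^2$ on $I_\omega=\{\eta:|\eta-\omega|\le|\omega|/2\}$, the first formula gives
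$$\Bigl|\Lambda f(\omega)+\frac1\pi\int_{\mathbf R\setminus I_\omega}\frac{f(\eta)\,d\eta}{(\omega-\eta)^2}\Bigr|\le C\Bigl(\frac{|f(\omega)|}{|\omega|}+|\omega|\sup_{I_\omega}|f''|\Bigr).$$
Taking $f=M^2$, we find that
$$W:=-\Lambda(M^2)\in L_2,\qquad W(\omega)\sim \frac m{\pi\omega^2}\quad(|\omega|\to\infty). \tag{9}$$
Taking $f=v$ and using (5), we find that $|\Lambda v|\le\Omega^Cu$ for $|\omega|>2\Omega$. For $|\omega|\le2\Omega$ we have $u\ge\sigma^2/4$, while $\|\Lambda v\|\le\Omega^C\sigma^2$. Consequently,
$$\Phi:=-\varphi'+\frac{\Lambda u}{2u}=\Phi_0-\frac W{2u},$$
where $\Phi_0$ is the sum of an $L_2$ function and an $L_\infty$ function, each of norm at most $\Omega^C$. Also $\Lambda u\in L_1$, and $\int\Lambda u=0$ because the multiplier $|t|$ vanishes at zero. Thus $\int u\Phi=\tau_\Omega\|G\|^2$.

Let $h$ be causal with $\tau(h)<\infty$, and put $F(\omega)=H(i\omega)/H_\Omega(i\omega)$. We claim that
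$$\tau(h)\|H\|^2\ge\int|H|^2\Phi+R,\qquad R=\frac1{2\pi}\iint u(\omega)\frac{|F(\omega)-F(\eta)|^2}{(\omega-\eta)^2}\,d\omega\,d\eta. \tag{10}$$
The argument is a ground state substitution of the kind used in [9]. The inequality is closely related to the formulas of Carleson [4] and Richter and Sundberg [15] for the Dirichlet integral.

First let $h\in C_c^\infty(0,\infty)$. Then $F\in W^{1,2}$, and $F$ is the boundary value of an $\mathcal H^2$ function, so $iF'=\Lambda F$. Hence
$$\tau(h)\|H\|^2=\operatorname{Re}\int\bar H\,i\partial_\omega H=-\int|H|^2\varphi'+\operatorname{Re}\int u\bar F\Lambda F .$$
Apply (8) to the last term, together with the identity
$$\operatorname{Re}\,(u_1\bar F_1-u_2\bar F_2)(F_1-F_2)=\tfrac12(u_1+u_2)|F_1-F_2|^2+\tfrac12(u_1-u_2)(|F_1|^2-|F_2|^2).$$
That term equals $R+\frac12\int|F|^2\Lambda u$, which gives (10) with equality.

The Hausdorff–Young and Hölder inequalities give
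$$\|H\|_{L_r}^2\le C\int_0^\infty(1+t)h^2dt,\qquad 2\le r\le6. \tag{11}$$
Approximate a general $h$ by test functions in the norm on the right of (11). Since $\Phi\in L_2+L_\infty$, the term $\int|H|^2\Phi$ converges. Fatou's lemma, applied to $R$ along a subsequence, proves (10).

**Step 3: the lower bound.** We show that, uniformly over causal $h$ with $\rho:=\varepsilon(h)/\varepsilon_\Omega\le1$,
$$\tau(h)\ge\tau_\Omega+\frac{1-\rho^2-o(1)}{\pi\Omega}+c\min_\pm\|h\pm h_\Omega\|^2. \tag{12}$$
The right side is bounded by a power of $\Omega$, so we may assume that $\tau(h)\le\Omega^C$.

Put $d=|H|-M$. By (11), $\|d\|_{L_4}^2\le\|d\|^{1/2}\|d\|_{L_6}^{3/2}$ is negligible. Hence $|H|^2-u=2Md+d^2-v$ has negligible norms in $L_1$ and $L_2$, and its integral against $\Phi_0$ is negligible. Subtracting $\int u\Phi$ from (10), we obtain, up to negligible terms,
$$m(\tau(h)-\tau_\Omega)\ge\frac12\int\frac{vW}u-\int\frac{MW}u\,d-\frac12\int\frac Wu\,d^2+R. \tag{13}$$
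We estimate the four terms on the right.

By (4) and (9), the first term is $(1+o(1))m/(\pi\Omega)$.

For the second, (4) and (9) give $\|MW/u\|\le Cn^{-1/2}\Omega^{-3/2}\sigma^{-1}+O_n(1)$ for every $n\ge3$, with $C$ independent of $n$. Since $\|d\|\le C\Omega^{1/2}\sigma$, this term is $o(1/\Omega)$.

For the third, fix $\delta>0$. Outside a bounded interval independent of $\Omega$, we have $\omega^2u\ge\Omega^2\sigma^2$ and $\omega^2W\le(1+\delta)m/\pi$. The bounded interval contributes at most $C_\delta\|d\|_{L_4}^2$, which is negligible. Since $\delta$ is arbitrary, (7) gives
$$\frac12\int \frac Wu\,d^2\le\frac{(\rho^2+o(1))\,m}{\pi\Omega}.$$

For the fourth, $\omega^2u\le C$ implies $u(\omega)u(\eta)(\omega-\eta)^2\le C(u(\omega)+u(\eta))$. Therefore
$$CR\ge\iint u(\omega)u(\eta)|F(\omega)-F(\eta)|^2d\omega\,d\eta=2\|G\|^2\min_{z\in\mathbf C}\|H-zH_\Omega\|^2 .$$
The minimizing $z$ is real, because $h$ and $h_\Omega$ are real. For this $z$,
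$$\min_\pm\|h\pm h_\Omega\|\le2\|h-zh_\Omega\|+\bigl|\|h\|-\|h_\Omega\|\bigr|,$$
and the last term is negligible. This proves (12), which contains Conditions (a) and (c).

**Step 4: formula (3).** Fix $\beta\in(0,2)$, and define $\Omega$ by $\psi(\Omega)=\psi(\Omega_T)-\beta$. By (1), $\Omega\sim\Omega_T$. By (7),
$$\tau_\Omega=T+\frac{2(1-\beta)+o(1)}{\pi\Omega},\qquad \varepsilon_\Omega\sim e^\beta\sqrt{2\Omega_T}\,M(\Omega_T). \tag{14}$$
If $\beta>1$, then $\tau_\Omega<T$ for large $T$, so $E(T)\le\varepsilon_\Omega$. If $\beta<1$, then by (12) every causal $h$ with $\varepsilon(h)\le\varepsilon_\Omega$ has $\tau(h)>T$, so $E(T)\ge\varepsilon_\Omega$. Letting $\beta\to1$ gives (3).

**Step 5: Condition (b).** Let $\varepsilon(h)\le\varepsilon_\Omega$, with $F$ and $d$ as above. Since $M\le G$, we have $\log^+|F|\le|d|/G$. By (4),
$$\int\frac{\log^+|F|}{1+\omega^2}\,d\omega\le\varepsilon_\Omega\Bigl\|\frac1{(1+\omega^2)G}\Bigr\|\le\frac C\Omega .$$
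Let $U$ be the outer function with boundary modulus $1/\max(1,|F|)$ and $U(1)>0$. Poisson's formula gives
$$\frac1\pi\int\frac{|1-U(i\omega)|^2}{1+\omega^2}\,d\omega\le2-2U(1)\le\frac C\Omega .$$
Hence $\|H-HU\|\le\|M(1-U)\|+2\|d\|\le C\Omega^{-1/2}$.

The function $HU/H_\Omega$ is bounded by 1 in $\mathbf C^+$. It defines a causal contraction, which cannot increase the norm in $L_2(0,t)$. Applying it to $h_\Omega$, we get
$$\|h\|_{L_2(0,t)}\le\|h_\Omega\|_{L_2(0,t)}+C\Omega^{-1/2}.$$
This proves (b) and Theorem 1. $\square$

Call a sequence of causal responses $g_n$ *delay-optimal* if $\varepsilon(g_n)\to0$ and
$$\tau(g_n)-\inf\{\tau(h):\ h\text{ causal},\ \varepsilon(h)\le\varepsilon(g_n)\}\to0 .$$
By (12), such sequences exist. Their behaviour is decided by the Paley–Wiener integral with $w^4$ in place of $w^2$.

We use van der Corput's lemma [16, Ch. VIII]. If $f$ is real and $|f^{(j)}|\ge\lambda$ on an interval, with $f'$ monotone when $j=1$, then the integral of $e^{if}$ over that interval has modulus at most $C_j\lambda^{-1/j}$.

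**Corollary 1.** *Let $M$ be admissible, and let $g_n$ be delay-optimal.*

*(i) If $\int_0^\infty\psi(w)(1+w^4)^{-1}dw<\infty$, then $\pm g_n(\cdot+t_n)\to\mathcal F^{-1}S$ in $L_2$ for suitable signs and shifts $t_n$, where*
$$S(s)=\exp\Bigl(\frac2\pi\int_0^\infty\psi'(w)\Bigl[\frac{sw}{1+w^2}-\arctan\frac sw\Bigr]dw\Bigr).$$

*(ii) Otherwise, $g_n(\cdot+t_n)\to0$ weakly in $L_2$ for every choice of $t_n$.*

*Proof.* The error $\varepsilon(g_n)$ is positive, and $\varepsilon_\Omega$ is continuous in $\Omega$. So there are $\Omega_n\to\infty$ with $\varepsilon_{\Omega_n}=\varepsilon(g_n)$ for large $n$. By (c), it suffices to treat $h_\Omega$. The integral in the statement converges if and only if $\int_1^\infty\psi'(w)w^{-3}dw$ does.

In case (i), the bracket in $S$ is $O(w^{-3})$ as $w\to\infty$. Hence $e^{-i\omega K'(1)}H_\Omega(i\omega)\to S(i\omega)$ pointwise. The convergence is dominated by $C/(1+|\omega|)$.

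In case (ii), fix $B>0$. On $[-B,B]$ write $\varphi=\varphi_1+\varphi_2$, splitting the integral in (2) at $w=2B$. For $\Omega>2B$, the function $\varphi_1$ does not depend on $\Omega$. Since $\operatorname{artanh}'''\ge2$,
$$\varphi_2'''\le-\frac4\pi\int_{2B}^\Omega\psi'(w)w^{-3}dw\to-\infty .$$
The integral of $e^{i(\varphi_2(\omega)+\omega t)}$ over any subinterval of $[-B,B]$ therefore tends to zero, uniformly in $t$. So $Me^{i\varphi_1}e^{i(\varphi_2+\omega t_n)}\to0$ weakly in $L_2(-B,B)$. As $B$ is arbitrary and $\|G\|$ is bounded, (ii) follows. $\square$

We turn to Condition (D).

**Theorem 2.** *Let $M(\omega)=e^{-\mu|\omega|^\alpha}$ with $\mu>0$. If $1\le\alpha\le2$, then the family (2) satisfies Condition (d), and $E_+(T)\sim E(T)$ as $T\to\infty$. If $\alpha=1$ and $\mu\Omega\ge1$, then $h_\Omega$ itself is a probability density. If $\alpha>2$, then $\inf_TE_+(T)>0$.*

The case $1<\alpha\le2$ rests on the saddle point method, which is used in a similar way in [2] to prove positivity of Taylor coefficients. We need the following uniform version.

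**Lemma 1.** *Let $P\ge0$ be nonzero, with $P(w)/(1+w)$ bounded on $(0,\infty)$. Let $L$ be holomorphic in $\mathbf C^+$ and real on $(0,\infty)$, with*
$$L''(s)=\frac4\pi\int_0^\infty\frac{P(w)\,ws}{(w^2+s^2)^2}\,dw .$$
*For $x>0$, put $V=x^2L''(x)$ and $\Delta(y)=L(x)-\operatorname{Re}L(x+iy)$. Then*
$$\Delta'(y)=\frac4\pi\int_0^\infty\frac{P(w)\,wxy\,dw}{(x^2+(w-y)^2)(x^2+(w+y)^2)} . \tag{15}$$
*There are absolute constants $c_0,V_0>0$ such that $\Delta(x/2)\ge c_0V$ and, if $V\ge V_0$,*
$$\int_{|y|\le x/2}e^{L(x+iy)-L(x)-iyL'(x)}dy\ge L''(x)^{-1/2}.$$

*Proof.* Formula (15) is the expression for $\operatorname{Im}L'(x+iy)$. For $s=x+iy$ with $|y|\le x/2$, the quantities $|w^2+s^2|$ and $w^2+x^2$ are comparable. Hence $\Delta(y)\ge cL''(x)y^2$ and $|L'''(s)|\le CL''(x)/x$, with absolute constants.

Substitute $y=zL''(x)^{-1/2}$. On $|z|\le\sqrt V/2$, the integrand equals $\exp(-z^2/2+O(|z|^3V^{-1/2}))$ and has modulus at most $e^{-cz^2}$. Its integral in $z$ is real by symmetry, and it tends to $\sqrt{2\pi}$ uniformly as $V\to\infty$. $\square$

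*Proof of Theorem 2.* Rescaling time, we take $\mu=1$.

Let $\alpha>2$, and suppose that $g_n\ge0$ and $\varepsilon(g_n)\to0$. Then $|\mathcal Fg_n|^2\to M^2$ in $L_1$. So $\mathcal F^{-1}(M^2)$ is a uniform limit of non-negative autocorrelations, and $M^2$ is a characteristic function. This is impossible, because $M^2$ is not constant and $(M^2)''(0)=0$.

Let $\alpha=1$ and $\Omega\ge1$. Then $p$ is non-increasing, so $k\ge0$ in (6). Thus $-K'$ is completely monotone and $K(0)=0$. It follows that $e^K$ is the Laplace transform of a probability measure [8, XIII.7].

Let $1<\alpha\le2$. We prove that $\|\min(h_\Omega,0)\|=o(\varepsilon_\Omega)$ by treating four ranges of $t$. Put
$$T_0=-K'(0+)=\frac2\pi\int_0^\infty \frac{p(w)}w\,dw ,$$
which tends to infinity with $\Omega$. For $\Omega\ge1$,
$$\frac w{1+w^2}\le p(w)\le\alpha w^{\alpha-1}. \tag{16}$$
Replacing $p$ by $w/(1+w^2)$ in (2) gives the exponent $-\log(1+s)$. For the upper bound in (16), differentiation in $s$ shows that
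$$\frac2\pi\int_0^\infty\alpha w^{\alpha-1}\Bigl[\frac sw-\arctan\frac sw\Bigr]dw=-\frac{s^\alpha}{\cos(\pi\alpha/2)}=:\log S_\alpha(s). \tag{17}$$
This identity holds for $1<\alpha<3$.

**Range 1: $0<t\le\pi/\Omega$.** We have
$$k(t)=1+\frac2\pi\int_0^\Omega(\alpha w^{\alpha-1}-w^{-1})\sin wt\,dw .$$
For fixed $\Omega$, the function $j(t)=(k(t)-e^{-t})/t$ is therefore bounded on $(0,\infty)$. If $t\le\pi/\Omega\le1/2$, the integrand is non-negative for $w\ge1$ and at least $-t$ for $w<1$. So $k(t)\ge1-2t/\pi\ge e^{-t}$, and $j(t)\ge0$.

Let $J$ be the Laplace transform of $j$. By (6), $J'=K'+1/(1+s)$. Hence $H_\Omega$ is a positive multiple of $e^J/(1+s)$, and $h_\Omega$ is a positive multiple of the causal convolution $e^{-t}*\sum_{n\ge0}j^{*n}/n!$. Therefore $h_\Omega>0$ in this range.

**Range 2: $\pi/\Omega\le t\le T_0-A$, with $A$ a large constant.** Define $x>0$ by $-K'(x)=t$. By (6), $t\le\Omega^{\alpha+1}x^{-2}+x^{-1}$, so $x\le\Omega^{1+\alpha/2}\le\Omega^2$. By (16) and (17), $T_0-t\le Cx^{\alpha-1}$ and $K''(x)\le Cx^{\alpha-2}$. Given any $x_0\ge1$, we can thus choose $A$ so that $x\ge x_0$. In particular, $K''(x)\le C$.

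Since $H_\Omega'=H_\Omega K'$ is integrable on vertical lines, $h_\Omega$ is continuous for $t>0$, and the inversion formula holds as an improper integral:
$$2\pi e^{-K(x)-xt}h_\Omega(t)=\int_{-\infty}^\infty e^{K(x+iy)-K(x)+iyt}\,dy . \tag{18}$$
Apply Lemma 1 with $P=p$ and $L=K$. Restricting the integral for $K''$ to $w<\min(x,\Omega)$ gives
$$V\ge c\min(x,\Omega)^{\alpha+1}/x\ge cx^{1/4}.$$
If $x_0$ is large, the part $|y|\le x/2$ of (18) is therefore at least a constant $c_1>0$ independent of $x_0$.

For $x\le y\le\Omega$, restricting (15) to $y-x/2<w<y$ gives $\Delta'(y)\ge c$. Hence, for $x/2\le y\le Y:=\Omega^2$,
$$\Delta(y)\ge cx^{1/4}+c(\min(y,\Omega)-x)_+\ge c\min(y,\Omega)^{1/4}\ge cy^{1/8}.$$
So the part $x/2\le|y|\le Y$ has modulus less than $c_1/2$ if $x_0$ is large.

By (16), formula (15) also applies to $K(s)+\log(1+s)$. It shows that $|1+x+iy|e^{-\Delta(y)}$ is non-increasing for $y>0$. Thus $e^{-\Delta(y)}\le CYe^{-c\Omega^{1/4}}/y$ for $y\ge Y$. Integrating by parts, we bound the part $|y|\ge Y$ by
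$$2t^{-1}\bigl(e^{-\Delta(Y)}+\|e^{-\Delta}\|_{L_2(Y,\infty)}\,\|K'(x+i\cdot)\|\bigr),$$
which is negligible. Hence $h_\Omega>0$ in Range 2 for large $\Omega$.

**Range 3: $t\ge T_0-A$ if $\alpha<2$, and $|t-T_0|\le A$ if $\alpha=2$.** The function $\ell=\mathcal F^{-1}S_\alpha$ is a stable density with no negative jumps. It is continuous and strictly positive on $\mathbf R$. If $\alpha<2$, then $\ell(t)\sim ct^{-1-\alpha}$ as $t\to+\infty$ [18].

For $|\omega|<\Omega$, formulas (2) and (17) give $e^{i\omega T_0}H_\Omega(i\omega)=S_\alpha(i\omega)e^{i\theta(\omega)}$, where
$$\theta(\omega)=\frac2\pi\int_\Omega^\infty(\alpha w^{\alpha-1}-w^{-1})\Bigl[\operatorname{artanh}\frac\omega w-\frac\omega w\Bigr]dw .$$
For $0\le n\le3$, we have $|\theta^{(n)}(\omega)|\le C\Omega^{\alpha-3}|\omega|^{3-n}$ when $|\omega|\le\Omega/2$, and $|\theta^{(n)}(\omega)|\le\Omega^C$ when $|\omega|\le\Omega-1/\Omega$.

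Take a smooth even cutoff $\chi$ equal to 1 for $|\omega|\le\Omega-2/\Omega$ and to 0 for $|\omega|\ge\Omega-1/\Omega$, with $\chi^{(n)}=O(\Omega^n)$. Then $S_\alpha(i\omega)(\chi e^{i\theta}-1)$ and its first three derivatives tend to zero in $L_1$. Indeed, on $|\omega|\le\Omega/2$ they are bounded by $C\Omega^{\alpha-3}(1+|\omega|)^CM(\omega)$, since the triple zero of $\theta$ absorbs the singularity of $S_\alpha$ at the origin. The region $|\omega|>\Omega/2$ contributes a negligible amount.

Further, $G\le C\sigma$ on the support of $1-\chi$. By the Cauchy–Schwarz inequality and the bound on $\|K'\|$, the derivative of $(1-\chi)H_\Omega$ has $L_1$ norm at most $\Omega^C\sigma$. Inverting both parts, we get, uniformly in $t>0$,
$$h_\Omega(t)=\ell(t-T_0)+\frac{o(1)}{(1+|t-T_0|)^3}+O\Bigl(\frac{\Omega^C\sigma}t\Bigr).$$
So $h_\Omega>0$ on $|t-T_0|\le A$ for any fixed $A$ and large $\Omega$.

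If $\alpha<2$, the tail of $\ell$ dominates the second term, and $h_\Omega(t)\ge ct^{-3}-\Omega^C\sigma/t$ for all $t\ge T_0-A$. Negative values then require $t^2\ge c\,\Omega^{-C}/\sigma$. Hence $\|\min(h_\Omega,0)\|\le\Omega^C\sigma^{5/4}=o(\varepsilon_\Omega)$.

**Range 4: $t\ge T_0+A$ and $\alpha=2$.** Write $h_\Omega=f_1+f_2$, where $\mathcal Ff_1=H_\Omega M^2/G^2$. Put $L(s)=2s^2-K(s)-sT_0$. Then $e^{i\omega T_0}\mathcal Ff_1(i\omega)=e^{L(-i\omega)}$, so
$$f_1(t)=\frac1{2\pi}\int e^{L(i\omega)-i\omega(t-T_0)}d\omega .$$
By (17), Lemma 1 applies to $L$ with $P(w)=4w-p(w)\in[2w,4w]$. Comparison with $s^2$ and $2s^2$ gives $2\le L''(x)\le4$, $2x\le L'(x)\le4x$, and $\Delta(y)\ge y^2$.

The last bound allows us to move the contour to the line $\operatorname{Re}s=x$ on which $L'(x)=t-T_0$. Here $x\ge A/4$, and we enlarge $A$ if necessary. After division by a positive factor, the part $|y|\le x/2$ is at least $1/2$ by Lemma 1. The rest has modulus at most $\int_{|y|>A/8}e^{-y^2}dy<1/2$. Thus $f_1>0$ in Range 4.

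The remaining term is
$$f_2(t)=\frac1\pi\operatorname{Re}\int_\Omega^\infty\Bigl(G-\frac{M^2}G\Bigr)e^{i(\omega t+\varphi(\omega))}d\omega .$$
Since $\mathrm{p.v.}\int_0^\infty(w^2-\omega^2)^{-1}dw=0$, we have, for $\omega>\Omega$,
$$\varphi'(\omega)=\frac2\pi\int_0^\Omega\frac{2w^2-1}{\omega^2-w^2}\,dw=\frac2\pi\sum_{n\ge0}\omega^{-2n-2}\int_0^\Omega(2w^2-1)w^{2n}dw .$$
All the coefficients are positive for $\Omega\ge2$. So the derivative of the phase $\omega t+\varphi(\omega)$ is monotone and exceeds $t$. Both $G$ and $M^2/G$ decrease from $\sigma$ to 0 on $[\Omega,\infty)$. Van der Corput's lemma and integration by parts give $|f_2(t)|\le C\sigma/t$. Hence $\|\min(h_\Omega,0)\|\le C\sigma$, which is $o(\varepsilon_\Omega)$ by (7).

It follows that, for every $\alpha\in[1,2]$, the response $\max(h_\Omega,0)$ has error $(1+o(1))\varepsilon_\Omega$. Its delay exceeds $\tau_\Omega$ by at most a negligible amount, since $\int th^2$ does not increase and $\|h\|^2$ changes negligibly. Now (12) gives (d). Formula (14) with $\beta\downarrow1$ gives $E_+(T)\le(1+o(1))E(T)$, and trivially $E_+\ge E$. This proves Theorem 2. $\square$

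The filters (2) do not make the output infinitely differentiable, as those of [5] do. This can be restored by multiplying the transfer function by $e^{-a(s+1)^q}$, $0<q<1$, whose kernel is non-negative. For fixed $\Omega$, the product converges to the original function in $W^{1,2}$ as $a\to0$, so the error and the delay converge too. Hence the asymptotics of $E$ and $E_+$ are also attained by infinitely smoothing filters.

## 4 Illustrative examples

**The exponential gain.** For $M(\omega)=e^{-\mu|\omega|}$,
$$D(\Omega)=\frac{\mu}{\pi m}\int M^2\log\Bigl|1-\frac{\Omega^2}{\omega^2}\Bigr|d\omega=\frac{2\mu}\pi\bigl(\log(2\mu\Omega)+\gamma\bigr)+O(\Omega^{-2}),$$
where $\gamma$ is Euler's constant. Theorems 1 and 2 give
$$E_+(T)\sim E(T)\sim\frac1{\sqrt\mu}\exp\Bigl(1-\frac\gamma2+\frac{\pi T}{4\mu}-\frac12e^{\pi T/(2\mu)-\gamma}\Bigr).$$
For $\mu=1$ and $T=3$, the right side is about $6\cdot10^{-13}$. In Corollary 1, $S(s)=\exp(\frac{2\mu}\pi(s\log s-s))$. Up to shift and scale, the limit is Landau's density [12].

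For comparison, take the filters of [5] with $a=\mu/\cos(q\pi/2)$, in the limiting case $b=0$. Their gain is $e^{-\mu|\omega|^q}$ and their group delay is $\mu q\tan(q\pi/2)|\omega|^{q-1}$. As $q\to1$, the error is of order $1-q$ and the delay is $T\sim2\mu/(\pi(1-q))$. The error is thus of order $1/T$. Delaying the symmetric kernel by $T$ and truncating it, as in [1], discards a tail whose norm is of order $T^{-3/2}$.

**The Gaussian gain.** For $M(\omega)=e^{-\mu\omega^2}$,
$$D(\Omega)=\frac{4\mu}{\pi m}\int M^2\Bigl(\Omega-\frac\omega2\log\Bigl|\frac{\Omega+\omega}{\Omega-\omega}\Bigr|\Bigr)d\omega=\frac{4\mu\Omega}\pi-\frac1{\pi\Omega}+O(\Omega^{-3}).$$
Hence
$$E_+(T)\sim E(T)\sim\sqrt{\frac{\pi eT}{2\mu}}\,\exp\Bigl(-\frac{\pi^2T^2}{16\mu}\Bigr).$$
Truncation of the delayed Gaussian discards a tail of norm $\exp(-(1+o(1))T^2/(4\mu))$. A non-negative causal kernel reaches this accuracy in the gain with asymptotically $2/\pi$ times the delay, and no causal filter achieves a smaller factor.

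**Other exponents.** Let $M(\omega)=e^{-\mu|\omega|^\alpha}$. If $1<\alpha<3$, then by (17) the limit in Corollary 1 has, up to shift, the transfer function $e^{-as^q}$ with $q=\alpha$ and $a=\mu/\cos(q\pi/2)$. The formula of [5], continued past $q=1$ to where $a$ is negative, thus describes the limiting shape of the fastest causal filters. If $\alpha\ge3$, there is no limiting shape.

## 5 Conclusion

For admissible non-causal gains, the least error at a large delay is given by (3). It is attained asymptotically by minimum-phase filters with a first-order roll-off, and their shape is asymptotically forced. For the gains $e^{-\mu|\omega|^\alpha}$ with $1\le\alpha\le2$, requiring a monotone step response changes the error only by a factor $1+o(1)$. Gains that vanish on an interval, such as the ideal low-pass gain, are not covered here. Nor is the order that a rational filter needs to attain (3).
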